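# A square-root threshold for Samuelsen's weight when the cases of a nested case-control study are a sample of the events

Claude

*Autonomous unpublished manuscript*

## Abstract

In an "untypical" nested case-control (NCC) study, only a fraction $\pi$ of the $D$ events in a cohort of size $N$ become cases. Samuelsen's weight then lets the events drawn as controls represent all the unselected events. This is known to be inefficient, and we ask at what rate the resulting estimators converge. We assume a Cox model with bounded markers, a fixed $\pi<1$, a fixed number of controls per case, risk sets of order $N$, and at most exact matching on finitely many strata. As $D\to\infty$, the answer depends on $D^2/N$. If $D^2/N\to0$, the hazard ratios are estimated consistently, but the cumulative hazard is underestimated by the factor $\pi$. If $D^2/N$ has a finite positive limit, both estimators are inconsistent, with random limits driven by a Poisson process. If $D^2/N\to\infty$, they are asymptotically normal on the scale $\{N\log(D^2/N)\}^{1/2}/D$. In particular, they are not root-$N$ consistent at a fixed event rate. We also prove a lower bound for event totals: if the cases share any fixed weight other than $1/\pi$, no reweighting of the controls improves this rate in the worst case.

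**Keywords:** event control, inverse probability weighting, negative association, nested case-control, rare events

## 1 Introduction

Biomarkers are often too costly to measure on a whole cohort. An NCC study measures them on the cases and on a few controls from the risk set of each case. Samuelsen (1997) analyzed such data by inverse probability weighted (IPW) estimation, giving each case weight one and each control the reciprocal of its selection probability. Cai and Zheng (2011, 2012, 2013) developed this approach for evaluating risk models. In these papers every event is a case.

Zhou, Wang, Zheng and Cai (2021) studied the design in which the cases are a random subset of the events. An unselected event can still enter as the control of an earlier case, and is then called an *event control*. They compared Samuelsen's weight, carried over to this design, with a new weight that discards the event controls and scales up the cases. They regarded both estimators as consistent and compared them through the variance in a root-$N$ expansion. They also observed that early event controls receive very large weights. The published version (Zhou et al., 2022) adds a Horvitz–Thompson weight. More recently, López-Nieto-Veitch et al. (2026) extended smoothed weights to this design and documented the bias that arises when close matching leaves subjects with no chance of selection. To our knowledge, the rate and limit distribution under Samuelsen's weight have not been determined for this design.

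In this paper we determine both, allowing the event rate to be fixed or to tend to zero. The relevant sample size is the number of event controls, which is of order $D^2/N$. At a fixed event rate, the Cox estimator converges at the rate $(N/\log N)^{1/2}$, so its efficiency relative to the weight of Zhou et al. tends to zero. For rare events, it is inconsistent when $D$ is of order $N^{1/2}$, although it is consistent on either side of that threshold. We then show that trimming, smoothing or calibrating the control weights cannot remove the loss in the worst case. The case weight has to change.

Small selection probabilities have been studied extensively for independent observations. Khan and Tamer (2010) showed that they can rule out root-$N$ estimation. Ma and Wang (2020) classified the limits of IPW means by an assumed tail index, including a boundary case with a normal limit and a slowly varying correction to the rate. Hong, Leung and Li (2020) let the probabilities drift to zero on finitely many strata. In our setting no tail index is assumed, because risk-set sampling forces the boundary case whatever the shape of the baseline hazard. The selections are also dependent, and the Cox estimator uses the same weights again in its risk-set averages. We handle the dependence by negative association, which Cai and Zheng (2011, 2012) used for the standard design.

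Section 2 gives the setting and the limit theorems. Section 3 gives the lower bound for other weights. Section 4 relates the results to published numbers, and Section 5 discusses their scope. The proofs are in the Appendices.

## 2 Model Specification and Estimation

### 2.1 Notation

Subject $j=1,\dots,N$ has event time $T_j^\dagger$, censoring time $C_j$, markers $Z_j$ and matching variable $M_j$. Write $X_j=(Z_j,M_j)$, with generic value $x=(z,g)$. Let $T_j=\min(T_j^\dagger,C_j)$, $\delta_j=I(T_j^\dagger\le C_j)$ and $D=\sum_j\delta_j$. We assume the following conditions throughout.

**(C1)** The subjects are independent and identically distributed, and the law of $(X,C)$ does not depend on $N$. The vector $Z$ is bounded and has a nonsingular covariance matrix. The variable $M$ takes finitely many values, each with positive probability. Also $0<C\le\tau$, and $P(C=\tau\mid X)$ is bounded away from zero.

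**(C2)** Given $X$, the time $T^\dagger$ is independent of $C$ and has cumulative hazard $\epsilon\Lambda_0(t)e^{\beta_0^{\sf T}Z}$. Here $\Lambda_0$ is continuous and strictly increasing, with $\Lambda_0(0)=0$ and $\Lambda_0(\tau)=1$. The factor $\epsilon=\epsilon_N>0$ converges to a finite limit, possibly zero, and $N\epsilon\to\infty$.

**(C3)** The constants $\pi\in(0,1)$ and $m\ge1$ are fixed. The cases are a simple random sample of $K=\lceil\pi D\rceil$ events. Independently for each case $i$, $m$ controls are drawn at random without replacement from the other members of the risk set $\{l:T_l\ge T_i,\ M_l=M_i\}$. The size of this risk set is $\mathfrak n_i$.

A constant $M$ gives the unmatched design, and a constant $\epsilon$ gives the usual asymptotics. If fewer than $m$ controls are available, all are taken; the probability of this tends to zero. The design depends on the times only through their order. We therefore rescale time so that $\Lambda_0(t)=t$ and $\tau=1$. Put

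$$
n=N\epsilon,\qquad \kappa=N\epsilon^2 .
$$

Then $D$ is of order $n$, and $D^2/N$ is of order $\kappa$.

### 2.2 The two weights

Let $V_{1j}$ and $V_{0j}$ indicate selection as a case and as a control, and let $\pi_1=K/D$. Given the cohort and the cases, a non-case $j$ is selected with probability $\widehat p_{0j}=\widehat p_0(T_j,M_j)$, where

$$
\widehat p_0(t,g)=1-\prod_{i:\,V_{1i}=1,\ M_i=g,\ T_i\le t}\Big(1-\frac{m}{\mathfrak n_i-1}\Big).
$$

The weight of Zhou et al. (2021) and Samuelsen's weight are, respectively,

$$
\widehat w_j=\frac{\delta_jV_{1j}}{\pi_1}+(1-\delta_j)\frac{V_{0j}}{\widehat p_{0j}},
\qquad
\breve w_j=\delta_jV_{1j}+(1-\delta_jV_{1j})\frac{V_{0j}}{\widehat p_{0j}},
$$

with $0/0=0$. We follow Zhou et al. in naming $\breve w_j$. Samuelsen proposed it for $\pi=1$, where the two weights agree and our negative results do not apply.

**Remark 1.** An informal calculation explains the results below. Without matching, the $r$th event has $\widehat p_{0j}\approx m\pi r/N$. The number of event controls among the first $r$ events is then of order $r^2/N$, so the first one appears near rank $N^{1/2}$. Summing the variances, of order $N/r$, from that rank to $D$ gives the order $N\log(D^2/N)$.

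### 2.3 IPW estimation

**Event totals.** For a weight $w$ and a function $f(t,x)$, define

$$
\nu^wf=n^{-1}\sum_jw_j\delta_jf(T_j,X_j),\qquad \nu_Nf=\epsilon^{-1}E\{\delta f(T,X)\}.
$$

We write $\widehat\nu$ and $\breve\nu$ for the two weights. The measure $\nu_N$ has density $q_N(t,x)=e^{\beta_0^{\sf T}z}P(T\ge t\mid X=x)$ with respect to $dt\,P_X(dx)$.

**Cox model.** For $k=0,1,2$, let

$$
S_k^w(t,\beta)=N^{-1}\sum_lw_lI(T_l\ge t)Z_l^{\otimes k}e^{\beta^{\sf T}Z_l},\qquad
s_{kN}(t,\beta)=E\{I(T\ge t)Z^{\otimes k}e^{\beta^{\sf T}Z}\}.
$$

Fix $t_0\in(0,1]$ and define

$$
\ell^w(\beta)=\frac1n\sum_jw_j\delta_j\{\beta^{\sf T}Z_j-\log S_0^w(T_j,\beta)\},\qquad
A^w(\beta)=\frac1n\sum_j\frac{w_j\delta_jI(T_j\le t_0)}{t_0S_0^w(T_j,\beta)} .
$$

The IPW estimator $\beta^w$ maximizes $\ell^w$. The quantity $A^w(\beta^w)$ is the IPW Breslow estimator at $t_0$ divided by its target $\epsilon t_0$, so its ideal value is 1. The two weights give the pairs $(\widehat\beta,\widehat A)$ and $(\breve\beta,\breve A)$.

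### 2.4 Asymptotic distribution of IPW estimators

The marginal cumulative hazard in stratum $g$ is $\epsilon H_N(t,g)$, where

$$
H_N(t,g)=\int_0^th_N(u,g)\,du,\qquad h_N(t,g)=E(e^{\beta_0^{\sf T}Z}\mid T\ge t,M=g).
$$

We drop the subscript $N$ from $q_N,\nu_N,h_N,H_N$ and $s_{kN}$ to denote their limits.

When $\kappa\to\kappa_0\in(0,\infty)$, let $\Pi$ be a Poisson process with intensity $m\pi(1-\pi)\kappa_0H\,d\nu$. Let $\mu$ be the total mass of this intensity, and define

$$
\nu^*f=\pi\,\nu f+\sum_{(t,x)\in\Pi}\frac{f(t,x)}{m\pi\kappa_0H(t,g)} .
$$

When $\kappa\to\infty$, put

$$
\sigma^2=\frac{\log\kappa}{\kappa},\qquad \rho=\frac{1-\pi}{2m\pi},\qquad
Q(dx)=\frac{e^{\beta_0^{\sf T}z}}{h(0,g)}P_X(dx).
$$

Under the probability law $Q$, the strata have their cohort frequencies. Within a stratum, $Z$ is distributed as for a subject who fails at the start of follow-up.

**Theorem 1.** *Assume (C1)–(C3). Let $f_N$ be bounded measurable vector-valued functions converging uniformly to $f$. Then $\widehat\nu f_N=\nu_Nf_N+O_p(n^{-1/2})$. For Samuelsen's weight the following hold.*

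*(a) If $\kappa\to0$, there is no event control with probability tending to one, and $\breve\nu f_N=\pi\,\nu_Nf_N+O_p(n^{-1/2})$.*

*(b) If $\kappa\to\kappa_0\in(0,\infty)$, the number of event controls converges in distribution to Poisson$(\mu)$, and $\breve\nu f_N\Rightarrow\nu^*f$.*

*(c) Suppose that $\kappa\to\infty$ and that $f(t,x)\to f(0,x)$ as $t\downarrow0$ for every $x$. With $\Sigma_f=E_Q\{f(0,X)^{\otimes2}\}$,*

$$
\sigma^{-1}(\breve\nu f_N-\nu_Nf_N)\Rightarrow\mathcal N(0,\rho\Sigma_f),\qquad
(n\sigma)^{-2}\sum_j\delta_j\breve w_j^2f_N(T_j,X_j)^{\otimes2}\xrightarrow{p}\rho\Sigma_f .
$$

For example, suppose there is no matching and no censoring before $\tau$. In regime (b) we then have

$$
\mu=\lim\frac{m\pi(1-\pi)D^2}{2N},\qquad
\frac1D\sum_j\delta_j\breve w_j\ \Rightarrow\ \pi+\frac{1-\pi}{2\sqrt\mu}\sum_{\Gamma_l\le\mu}\Gamma_l^{-1/2},
\tag{1}
$$

where $\Gamma_1,\Gamma_2,\dots$ are the points of a unit-rate Poisson process. The limit has mean one and infinite variance, and it equals $\pi$ with probability $e^{-\mu}$.

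For the Cox model, let $e=s_1/s_0$ and

$$
\mathcal I=\int_0^1\{s_2-s_1^{\otimes2}/s_0\}(t,\beta_0)\,dt,\qquad \bar e=t_0^{-1}\int_0^{t_0}e(t,\beta_0)\,dt .
$$

The matrix $\mathcal I$ is positive definite by (C1). Define also

$$
\varphi_\beta(t,x)=\beta^{\sf T}z-\log s_0(t,\beta),\qquad a_\beta(t)=\frac{I(t\le t_0)}{t_0s_0(t,\beta)},
$$

$$
\psi(x)=\mathcal I^{-1}\{z-e(0,\beta_0)\},\qquad \chi(x)=a_{\beta_0}(0)-\bar e^{\sf T}\psi(x).
$$

**Theorem 2.** *Assume (C1)–(C3). Then $(\widehat\beta-\beta_0,\widehat A-1)=O_p(n^{-1/2})$. For Samuelsen's weight the following hold.*

*(a) If $\kappa\to0$, then $\breve\beta-\widehat\beta=o_p(n^{-1/2})$ and $\breve A=\pi+O_p(n^{-1/2})$.*

*(b) If $\kappa\to\kappa_0\in(0,\infty)$, then $(\breve\beta,\breve A)\Rightarrow(\beta^*,\nu^*a_{\beta^*})$, where $\beta^*$ is the almost surely unique maximizer of $\nu^*\varphi_\beta$. The limit equals $(\beta_0,\pi)$ when $\Pi$ is empty. The probability that $\beta^*\ne\beta_0$ is positive, and it equals $1-e^{-\mu}$ if $Z$ has no atoms.*

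*(c) If $\kappa\to\infty$, then*

$$
\Big(\frac{\kappa}{\log\kappa}\Big)^{1/2}\begin{pmatrix}\breve\beta-\beta_0\\ \breve A-1\end{pmatrix}
\Rightarrow\mathcal N\left(0,\ \frac{1-\pi}{2m\pi}\,E_Q\begin{pmatrix}\psi(X)\\ \chi(X)\end{pmatrix}^{\otimes2}\right),
$$

*and the covariance matrix is nonsingular.*

In each statement, the maximizers exist with probability tending to one. Passing to subsequences along which $\kappa$ converges in $[0,\infty]$ gives exact conditions for consistency.

**Corollary 1.** *Under (C1)–(C3), $\breve\beta$ is consistent if and only if the sequence $\kappa$ has no limit point in $(0,\infty)$. Moreover, $\breve A\to1$ in probability if and only if $\kappa\to\infty$.*

**Remark 2.** At a fixed event rate, $\sigma^2$ is of order $(\log N)/N$. There is thus no finite root-$N$ variance for $\breve\beta$. Adding up the variances of the weights does not give the correct constant either. For scalar $f$ as in Theorem 1(c), Lemmas 1 and 2 below, with $t_N=(\log n)/n$, give

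$$
n^{-2}\sum_j\delta_jf(T_j,X_j)^2\operatorname{Var}(\breve w_j\mid\text{cohort, cases})\ge\{2\rho\Sigma_f+o_p(1)\}\frac{\log n}{\kappa}.
$$

At a fixed event rate, this is asymptotically at least twice the variance $\rho\Sigma_f\sigma^2$ of the normal approximation. The excess comes from events so early that, with high probability, none is selected as a control.

**Remark 3.** By Theorem 1(c), Wald intervals for event totals based on the observed squared weights are asymptotically valid when $\kappa\to\infty$ and $\Sigma_f>0$. In regime (b), their limiting coverage for $\nu_N1$ is at most $1-e^{-\mu}$. Indeed, when there is no event control, the estimate approaches $\pi\,\nu1$ and the standard error approaches zero.

## 3 Comparison with Other Weights

Large weights are commonly trimmed, smoothed or calibrated. To cover all such adjustments, fix a real number $\alpha$. Let $\mathcal W_\alpha$ consist of the weights that equal $\alpha$ on the cases and zero on the events outside the sub-cohort. On the event controls they may be arbitrary real functions of all the $(T_j,\delta_j,X_j)$ and all the sampling indicators.

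Consider a further biomarker $B_j\in\{-1,1\}$. Given the variables just listed, let the $B_j$ be independent with means $b_N(T_j,M_j)$. Let $\operatorname{MSE}(w)$ be the corresponding conditional expectation of

$$
\Big\{n^{-1}\sum_j\delta_j(w_j-1)B_j\Big\}^2,
$$

which is the squared error for the full-cohort event total.

**Theorem 3.** *Assume (C1)–(C3), and let $\alpha\ne1/\pi$.*

*(a) If $\kappa$ is bounded and $b_N\equiv1/2$, then $\inf_{w\in\mathcal W_\alpha}\operatorname{MSE}(w)$ is bounded away from zero in probability.*

*(b) If $\kappa\to\infty$, there are deterministic functions $b_N$, not depending on $\alpha$ and tending uniformly to zero, such that*

$$
\inf_{w\in\mathcal W_\alpha}\operatorname{MSE}(w)\ge\Big\{\frac{(1-\alpha\pi)^2}{2m\pi(1-\pi)}+o_p(1)\Big\}\frac{\log\kappa}{\kappa}.
$$

*For $\alpha=1$, Samuelsen's weight attains this bound: $\operatorname{MSE}(\breve w)=\{\rho+o_p(1)\}\sigma^2$.*

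In contrast, weight $1/\pi$ on the cases and zero on the event controls gives $\operatorname{MSE}=O_p(1/n)$ for every sequence $b_N$. Since $n\sigma^2\to\infty$ when $\kappa\to\infty$, the value $1/\pi$ is the only fixed case weight that permits the root-$n$ rate for all such markers. This is a converse to the proposal of Zhou et al. (2021).

**Remark 4.** Theorem 3 is a worst-case statement, in which the marker distribution may change with $N$. It does not cover case weights that vary with time. One such weight is the Horvitz–Thompson weight $1/\{\pi_1+(1-\pi_1)\widehat p_{0j}\}$ of Zhou et al. (2022), which starts at $1/\pi_1$.

## 4 Numerical Studies

We use only numbers reported by Zhou et al. (2021), and we ran no new simulations. The calculations are illustrations and play no part in the proofs.

### 4.1 The published simulation study

Zhou et al. used $m=3$ and $\pi=0.2,0.5,0.8$, for which $\rho=2/3,1/6,1/24$. Theorem 2(c) suggests that the excess variance of $\breve\beta$ over $\widehat\beta$ is roughly proportional to $\rho$. Table 1 computes this excess from the empirical standard deviations in their Table 2.

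**Table 1.** Excess variance of the two Cox coefficients. The excess divided by $\rho$ is in parentheses.

| | $\pi=0.2$ | $\pi=0.5$ | $\pi=0.8$ |
|---|---|---|---|
| Clinical marker, unmatched | 0.128 (0.19) | 0.038 (0.23) | 0.0094 (0.23) |
| Clinical marker, matched | 0.111 (0.17) | 0.041 (0.24) | 0.0108 (0.26) |
| Biomarker, unmatched | 0.064 (0.10) | 0.019 (0.12) | 0.0058 (0.14) |
| Biomarker, matched | 0.062 (0.09) | 0.021 (0.13) | 0.0051 (0.12) |

Within each row, the excess changes by a factor of 10 to 14. After division by $\rho$, it changes by a factor below 1.6. This is only a rough check, since their simulation does not satisfy all of our conditions and a single cohort size cannot test the logarithm.

### 4.2 The published data examples

Formula (1) approximates the expected number of event controls if matching and the shrinking of risk sets are ignored.

The gastric cancer study quoted by Zhou et al. selected 229 of 314 events in a cohort of 521,457. With $m=4$, formula (1) gives $\mu\approx0.07$. A study of these dimensions would have no event control about 93% of the time, which places it near regime (a).

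Their Framingham cohort has $N=3145$, with event rates of about 7% at 15 years and 34% at 30 years. The designs $(\pi,m)=(0.5,1)$ and $(0.25,3)$ give about 2 and 4 event controls failing within 15 years, and about 45 and 102 failing within 30 years. This agrees with their report that Samuelsen's weight was more biased at the shorter horizon.

## 5 Discussion

When the cases are a sample of the events, the precision of Samuelsen's weight depends on the number of event controls. A study can contain hundreds of cases and still have only a few of these. The difficulty cannot always be seen in the observed weights. With no event control, no event has a large weight, yet the cumulative hazard of a rare event is too small by the factor $\pi$. Weighting the cases by $1/\pi_1$ gives the root-$n$ rate in all three regimes.

We have not treated delayed entry, caliper matching, a growing number of strata, or $\pi\to1$. Time-dependent generalized linear models and accuracy measures with estimated risk scores are built from event totals, but they would need their own linearization. Finally, at a fixed event rate, the leading variance in Theorem 2(c) exceeds the neglected terms only by a logarithmic factor. The limiting constant should therefore not be used as a finite-sample variance formula.

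## Appendices

### A Properties of the Sampling Weights

Let $\mathcal G$ be generated by the cohort data and the case indicators. Let $\mathcal U$ be the set of events that are not cases, and $\mathcal E\subseteq\mathcal U$ the set of event controls. For a threshold $t_N$, put $\mathcal U'=\{j\in\mathcal U:T_j\ge t_N\}$. We abbreviate $p_j=\widehat p_{0j}$, $H_j=H_N(T_j,M_j)$ and $f_j=f_N(T_j,X_j)$. The letters $c$ and $L$ denote positive constants that do not depend on $N$ and may change between uses.

By (C1) and (C2), the functions $q_N$, $h_N$ and $H_N(t,g)/t$ lie in $[c,L]$ and converge uniformly. For fixed $\beta$, the $s_{kN}$ converge uniformly and $s_{0N}\ge c$. Because $C>0$, the limits $q,h,s_k$ are right-continuous at $t=0$, and $H(t,g)/t\to h(0,g)$. Both weights have conditional mean at most one given the cohort.

Given $D$, the pairs $(T_j,X_j)$ of the cases and of $\mathcal U$ are independent samples from $\nu_N/\nu_N1$, of sizes $K$ and $D-K$. Also $D/n=\nu_N1+O_p(n^{-1/2})$. For deterministic scalar functions $F_N$, Chebyshev's inequality therefore gives

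$$
n^{-1}\sum_{\rm cases}F_N(T_j,X_j)=\pi\,\nu_NF_N+O_p\{(\nu_NF_N^2/n)^{1/2}\}.
\tag{A.1}
$$

The same holds for the sum over $\mathcal U$, with $1-\pi$ in place of $\pi$.

#### A.1 Selection probabilities

**Lemma 1.** *Let $t_N\le1$ and $nt_N\to\infty$. Uniformly in $g$ and $t\in[t_N,1]$,*

$$
\widehat p_0(t,g)=\{1+o_p(1)\}\big[1-\exp\{-m\pi\epsilon H_N(t,g)\}\big].
$$

*In particular, with probability tending to one, $c\epsilon t\le\widehat p_0(t,g)\le L\epsilon t$ throughout this range.*

*Proof.* Let $y_N(t,g)=P(T\ge t,M=g)\ge c$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathfrak n_i=\{1+o_p(1)\}Ny_N(T_i,M_i)$ uniformly in $i$. Hence

$$
-\log\{1-\widehat p_0(t,g)\}=\{1+o_p(1)\}\,m\epsilon J(t,g),\qquad
J(t,g)=\frac1n\sum_{\rm cases}\frac{I(T_i\le t,M_i=g)}{y_N(T_i,g)} .
$$

Given $D$, the variable $J(t,g)$ has mean $\lambda_NH_N(t,g)$ and variance at most $L\lambda_Nt/n$, where $\lambda_N=K/(n\,\nu_N1)\to\pi$ in probability.

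Fix $\eta>0$ and consider the grid of points $\min\{t_N(1+\eta)^k,1\}$, $k\ge0$. On the event $\lambda_N\ge\pi/2$, apply Chebyshev's inequality and sum over the grid. The probability that $J$ has relative error above $\eta$ at some grid point is at most $L_\eta/(nt_N)\to0$. Between adjacent grid points, $J$ is monotone and $H_N$ changes by a factor of at most $1+L\eta$. Since $\eta$ is arbitrary, $J/(\pi H_N)\to1$ uniformly in probability.

Finally, $1-e^{-u}$ is increasing, concave and zero at zero, so it does not enlarge relative errors. The last claim follows because $\epsilon$ is bounded. ∎

**Lemma 2.** *Let $t_N\to0$ and $nt_N\to\infty$. Let bounded scalar functions $F_N$ converge uniformly to a function $F$ that is right-continuous at $t=0$. Then*

$$
\frac1{n\log(1/t_N)}\sum_{j\in\mathcal U'}\frac{F_N(T_j,X_j)}{H_j}\xrightarrow{p}(1-\pi)E_QF(0,X).
$$

*The same holds for the cases with $T_j\ge t_N$, with $\pi$ in place of $1-\pi$.*

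*Proof.* Apply (A.1) to $I(t\ge t_N)F_N/H_N$. Its square has $\nu_N$-integral at most $L/t_N$, so the remainder is $o_p(1)$. Its integral is $\int_{t_N}^1\gamma_N(t)\,dt/t$, where

$$
\gamma_N(t)=E\{q_N(t,X)F_N(t,X)\,t/H_N(t,M)\}.
$$

The $\gamma_N$ converge uniformly to a bounded function $\gamma$. Dominated convergence gives $\gamma(0+)=E_QF(0,X)$, and the result follows. ∎

#### A.2 Between-subject dependence

We use three published facts about negatively associated (NA) random variables.

1. The indicators of a simple random sample are NA. A union of independent NA families is NA, and so are nondecreasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983).

2. If $Y_1,\dots,Y_r$ are NA and square integrable, then for all real $u_j$ (Newman, 1984),
$$
\Big|Ee^{\mathrm i\sum_ju_jY_j}-\prod_jEe^{\mathrm iu_jY_j}\Big|\le\sum_{j\ne l}|u_ju_l\operatorname{Cov}(Y_j,Y_l)|.
$$

3. If they also have mean zero, then $E\max_k(\sum_{j\le k}Y_j)^2\le L\sum_jEY_j^2$ for an absolute constant $L$ (Shao, 2000).

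By the first fact, the $V_{1j}$ are NA given the cohort. The $V_{0j}$ are NA given $\mathcal G$, because $V_{0j}$ is the maximum of subject $j$'s indicators in the independent control samples. In particular, their conditional covariances are nonpositive.

**Lemma 3.** *Let $t_N\le1$ and $nt_N\to\infty$. For $\mathcal G$-measurable real numbers $u_j$,*

$$
\Big|E\big(e^{\mathrm i\sum_{\mathcal U'}u_jV_{0j}/p_j}\mid\mathcal G\big)-\prod_{j\in\mathcal U'}E\big(e^{\mathrm iu_jV_{0j}/p_j}\mid\mathcal G\big)\Big|\le O_p(n)\max_{j\in\mathcal U'}u_j^2 .
$$

*Proof.* Indicators in different strata are conditionally independent. Take distinct $j,l\in\mathcal U'$ in one stratum, with $T_j\le T_l$. Computing the probability that neither is selected gives, as in Samuelsen (1997),

$$
\operatorname{Cov}(V_{0j},V_{0l}\mid\mathcal G)=(1-p_j)(1-p_l)\Big[\prod_i\Big\{1-\frac{m}{(\mathfrak n_i-2)(\mathfrak n_i-1-m)}\Big\}-1\Big].
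$$

The product runs over the cases in that stratum that precede $j$. If there are $k$ of them, then $p_j\ge1-e^{-k/N}\ge k/(2N)$.

With probability tending to one, all $\mathfrak n_i\ge cN$. The absolute covariance is then at most $Lk/N^2\le Lp_j/N$. By Lemma 1, with probability tending to one, all pairs satisfy

$$
\frac{|\operatorname{Cov}(V_{0j},V_{0l}\mid\mathcal G)|}{p_jp_l}\le\frac{L}{n\max(T_j,T_l)} .
$$

Since $q_N\le L$ and $\int_0^1\int_0^1\max(t,u)^{-1}dt\,du=2$, the sum of the right side over pairs of distinct events has expectation at most $Ln$. The second fact above completes the proof. ∎

### B Asymptotic Distribution of IPW Estimators

#### B.1 Event totals: proof of Theorem 1

By the Cramér–Wold device and polarization, we may take $f_N$ to be scalar. The claim for $\widehat\nu$ follows from (A.1) and $|\pi_1-\pi|\le1/D$. Equation (A.1) also gives

$$
\breve\nu f_N=\pi\,\nu_Nf_N+\xi+O_p(n^{-1/2}),\qquad \xi=n^{-1}\sum_{j\in\mathcal U}f_jV_{0j}/p_j .
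\tag{B.1}
$$

Let $t_N\le1$ and $nt_N\to\infty$. There are $O_p(nt_N)$ events up to time $t_N$. By Lemma 1 and monotonicity, their probabilities $p_j$ are uniformly $O_p(\epsilon t_N)$. Thus

$$
E\big[\#\{j\in\mathcal E:T_j\le t_N\}\mid\mathcal G\big]=O_p(\kappa t_N^2).
\tag{B.2}
$$

**Part (a).** Take $t_N=1$ in (B.2). Then $\mathcal E$ is empty, and hence $\xi=0$, with probability tending to one.

**Part (b).** Here $\epsilon\to0$. Take $t_N=n^{-1/2}$. By (B.2), we may restrict both $\xi$ and the count $|\mathcal E|$ to $\mathcal U'$. Lemma 1 gives, uniformly on $\mathcal U'$,

$$
r_j:=np_j=\{1+o_p(1)\}\,m\pi\kappa_0H(T_j,M_j).
$$

Fix real $u,v$ and apply Lemma 3 with $u_j=uf_j/n+vp_j$, which is uniformly $O_p(1/n)$. Up to $o_p(1)$, the conditional characteristic function of $(\xi,|\mathcal E|)$ at $(u,v)$ is

$$
\prod_{j\in\mathcal U'}\big\{1+p_j(e^{\mathrm iuf_j/r_j+\mathrm iv}-1)\big\}
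=\exp\Big\{\frac1n\sum_{j\in\mathcal U'}r_j(e^{\mathrm iuf_j/r_j+\mathrm iv}-1)\Big\}+o_p(1),
$$

where we used $\sum_{\mathcal U'}p_j^2=O_p(1/n)$.

The derivative of $r\mapsto r(e^{\mathrm iuf_j/r+\mathrm iv}-1)$ has modulus at most $2+|uf_j|/r$. Replacing $r_j$ by $m\pi\kappa_0H(T_j,M_j)$ therefore changes each summand by a uniform $o_p(1)$. By (A.1) and dominated convergence, the exponent converges in probability to

$$
\int\big\{e^{\mathrm iuf/(m\pi\kappa_0H)+\mathrm iv}-1\big\}\,m\pi(1-\pi)\kappa_0H\,d\nu .
$$

This is the characteristic exponent of $(\nu^*f-\pi\,\nu f,|\Pi|)$. Taking expectations and using (B.1) proves (b).

**Part (c).** Take

$$
t_N=\kappa^{-1/2}(\log\kappa)^{-1/4}.
\tag{B.3}
$$

Since $\kappa\le LN$, we have $nt_N=N^{1/2}(\log\kappa)^{-1/4}\to\infty$. Moreover,

$$
\kappa t_N^2\to0,\qquad \log(1/t_N)\sim\tfrac12\log\kappa,\qquad t_N+(\kappa t_N)^{-1}+n^{-1/2}=o(\sigma).
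$$

By (B.2), we may again restrict $\xi$ to $\mathcal U'$. By (A.1), its conditional mean is then $(1-\pi)\nu_Nf_N+O_p(t_N+n^{-1/2})$. Consequently,

$$
\sigma^{-1}(\breve\nu f_N-\nu_Nf_N)=\sum_{j\in\mathcal U'}\zeta_j+o_p(1),\qquad
\zeta_j=\frac{f_j}{n\sigma}\Big(\frac{V_{0j}}{p_j}-1\Big).
$$

On a $\mathcal G$-measurable event of probability tending to one, $|\zeta_j|\le L/(\kappa t_N\sigma)\to0$ for all $j\in\mathcal U'$. Lemma 1 also gives $1/p_j=\{1+o_p(1)\}/(m\pi\epsilon H_j)+O_p(1)$ uniformly. By Lemma 2,

$$
\sum_{j\in\mathcal U'}\operatorname{Var}(\zeta_j\mid\mathcal G)
=\frac{(1-\pi)\log(1/t_N)}{m\pi\kappa\sigma^2}\{\Sigma_f+o_p(1)\}+O_p\Big(\frac1{n\sigma^2}\Big)
\xrightarrow{p}\rho\Sigma_f .
$$

By Lindeberg's theorem, the product of the conditional characteristic functions of the $\zeta_j$ converges in probability to $\exp(-u^2\rho\Sigma_f/2)$. Lemma 3, with $u_j=uf_j/(n\sigma)$, shows that the conditional characteristic function of their sum differs from this product by $O_p\{1/(n\sigma^2)\}=o_p(1)$. This proves the normal limit.

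For the squared weights, the cases contribute $O_p\{1/(n\sigma^2)\}$. With probability tending to one, the remaining contribution is $\sum_{\mathcal U'}d_jV_{0j}$, where $d_j=f_j^2/(n\sigma p_j)^2$. Its conditional mean tends to $\rho\Sigma_f$ by the calculation above. Since the covariances are nonpositive, its conditional variance is at most $\max_jd_j$ times that mean. As $\max_jd_j=o_p(1)$, the last claim follows. ∎

#### B.2 Weighted risk-set averages

The next lemma shows that the error in the risk-set averages stays on the root-$n$ scale. It needs no independence between these averages and the event weights that multiply them.

**Lemma 4.** *Let $w$ be $\widehat w$ or $\breve w$. For fixed $\beta$ and $k=0,1,2$,*

$$
n^{-1}\sum_jw_j\delta_j\big\|S_k^w(T_j,\beta)-s_{kN}(T_j,\beta)\big\|=O_p(n^{-1/2}).
$$

*Also $S_0^w(1,0)\ge c$ with probability tending to one.*

*Proof.* Let $d_l$ be one coordinate of $Z_l^{\otimes k}e^{\beta^{\sf T}Z_l}$. Treating positive and negative parts separately, we may assume $0\le d_l\le L$. Write $S^w(t)$ and $s_N(t)$ for the corresponding average and expectation.

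Take $t_N=n^{-1/2}$. Markov's inequality gives $\nu^w1=O_p(1)$, $\nu^wI(t<t_N)=O_p(t_N)$ and $\sup_tS^w(t)=O_p(1)$. The events before $t_N$ therefore contribute $O_p(n^{-1/2})$.

Let $\Omega\in\mathcal G$ be the event that $\widehat p_0(t,g)\ge c\epsilon t$ for all $g$ and $t\in[t_N,1]$. Its probability tends to one by Lemma 1. On $\Omega$, for $t\ge t_N$,

$$
S^w(t)-s_N(t)=\Big\{N^{-1}\sum_ld_lI(T_l\ge t)-s_N(t)\Big\}+R_1(t)+R_0(t).
$$

Here

$$
R_0(t)=N^{-1}\sum_l d_lI(T_l\ge t)(V_{0l}/p_l-1),
$$

with the sum over the non-cases for $\breve w$ and over the non-events for $\widehat w$. The term $R_1$ is zero for $\breve w$. For $\widehat w$ it is $N^{-1}\sum_l\delta_ld_lI(T_l\ge t)(V_{1l}/\pi_1-1)$.

The term in braces is uniformly $O_p(N^{-1/2})$, being a centered empirical mean over a bounded VC class. The NA maximal inequality, with subjects ordered by decreasing $T_l$, gives $\sup_t|R_1(t)|=O_p(n^{1/2}/N)$. Both bounds are $O_p(n^{-1/2})$.

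To treat $R_0$, let $r$ range over those of $t_N,2t_N,4t_N,\dots$ that are at most 1. Put

$$
\Delta_r=\sup_{t\ge r}|R_0(t)|,\qquad W_r=\nu^wI(r\le t<2r).
$$

Then $EW_r\le Lr$. On $\Omega$, the maximal inequality gives $E(\Delta_r^2\mid\mathcal G)\le L/(N\epsilon r)=L/(nr)$. Subadditivity of the square root and the Cauchy–Schwarz inequality now yield

$$
E\Big\{I_\Omega\Big(\sum_rW_r\Delta_r\Big)^{1/2}\Big\}
\le\sum_r(EW_r)^{1/2}\{E(I_\Omega\Delta_r)\}^{1/2}
\le Ln^{-1/4}\sum_rr^{1/4}\le Ln^{-1/4}.
$$

Hence $\sum_rW_r\Delta_r=O_p(n^{-1/2})$, which proves the first claim.

The second claim follows from the same decomposition at $t=1$, where $R_0(1)=O_p(n^{-1/2})$ and $P(T\ge1)\ge c$. ∎

#### B.3 The Cox model: proof of Theorem 2

**Reduction to event totals.** Let $\varphi_{N\beta}$, $a_{N\beta}$ and $e_N$ be defined with $s_{kN}$ in place of $s_k$. By Lemma 4 and the boundedness of $Z$, with probability tending to one we have $S_0^w\ge c$ and $\|S_k^w\|\le LS_0^w$ for all $t\le1$ and all $\beta$ in a given compact set.

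On this convex range of values, the functions $\log S_0$, $1/S_0$, $S_1/S_0$, $S_1/S_0^2$ and $S_2/S_0-(S_1/S_0)^{\otimes2}$ are Lipschitz. Lemma 4 therefore gives, for each fixed $\beta$,

$$
\ell^w(\beta)=\nu^w\varphi_{N\beta}+O_p(n^{-1/2}),\qquad A^w(\beta)=\nu^wa_{N\beta}+O_p(n^{-1/2}).
\tag{B.4}
$$

The corresponding statements hold for the first two derivatives of $\ell^w$ and the first derivative of $A^w$. On compact sets, the first three derivatives of both functions are bounded by $L\,\nu^w1=O_p(1)$, with probability tending to one. Direct integration gives

$$
\nu_N\{z-e_N(t,\beta_0)\}=0,\quad \nu_Na_{N\beta_0}=1,\quad \nu\nabla^2\varphi_{\beta_0}=-\mathcal I,\quad \nu\nabla a_{\beta_0}=-\bar e .
$$

**The weight $\widehat w$, and parts (a) and (c).** In these three situations, Theorem 1 and (B.4) give $\nabla\ell^w(\beta_0)\to0$ and $-\nabla^2\ell^w(\beta_0)\to\lambda\mathcal I$ in probability. Here $\lambda=\pi$ for $\breve w$ in part (a), and $\lambda=1$ otherwise. Concavity and the bound on third derivatives imply that a maximizer exists with probability tending to one and is consistent. Taylor expansion then gives

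$$
\beta^w-\beta_0=\{(\lambda\mathcal I)^{-1}+o_p(1)\}\nabla\ell^w(\beta_0),
\tag{B.5}
$$

$$
A^w(\beta^w)=A^w(\beta_0)-\{\lambda\bar e+o_p(1)\}^{\sf T}(\beta^w-\beta_0).
\tag{B.6}
$$

Apply Theorem 1 to the vector $f_N=(z-e_N(t,\beta_0),\,a_{N\beta_0}(t))$, whose limit is right-continuous at zero. Together with (B.4)–(B.6), this proves the rate for $\widehat w$ and the statement about $\breve A$ in (a). It also proves the normal limit in (c), since $n^{-1/2}=o(\sigma)$.

The vector $(\psi,\chi)$ is an invertible linear transformation of $(z,1)$, and $Q$ is equivalent to $P_X$. The covariance in (c) is therefore nonsingular.

To finish (a), suppose that $\mathcal E$ is empty. Then $\breve w_j=\pi_1\widehat w_j$ on the events, and the two weights agree on the non-events. Their risk-set averages at $\beta_0$ differ by at most $LD/N=O_p(\epsilon)$. Hence

$$
\nabla\ell^{\breve w}(\beta_0)=\pi_1\nabla\ell^{\widehat w}(\beta_0)+O_p(\epsilon).
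$$

Since $n\epsilon^2=\kappa\epsilon\to0$, equation (B.5) gives $\breve\beta-\widehat\beta=o_p(n^{-1/2})$.

**Part (b).** By (B.4) and Theorem 1(b), the finite-dimensional distributions of $(\ell^{\breve w},A^{\breve w})$ converge to those of $\beta\mapsto(\nu^*\varphi_\beta,\nu^*a_\beta)$. The derivative bounds give tightness. The convergence therefore holds in the topology of uniform convergence on compact sets.

We next show that the limit has a unique maximizer. The function $\nu\varphi_\beta$ is strictly concave and stationary at $\beta_0$, so $\nu\varphi_\beta\le L-c\|\beta\|$. For $z$ in the support of $Z$ and any $\eta>0$,

$$
s_0(t,\beta)\ge c\,P(\|Z-z\|<\eta)\,e^{\beta^{\sf T}z-\eta\|\beta\|},
$$

so that $\varphi_\beta(t,x)\le\eta\|\beta\|+L_{z,\eta}$. The process $\Pi$ has finitely many points. Choosing $\eta$ small enough for each realization shows that $\nu^*\varphi_\beta\to-\infty$ as $\|\beta\|\to\infty$. Being strictly concave, this function has a unique maximizer $\beta^*$.

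If concave functions converge locally uniformly to such a limit, their maximizers eventually exist and converge to its maximizer. An almost sure representation of the weak convergence thus gives $(\breve\beta,\breve A)\Rightarrow(\beta^*,\nu^*a_{\beta^*})$.

If $\Pi$ is empty, then $\nu^*=\pi\nu$ and the limit is $(\beta_0,\pi)$. Otherwise, $\beta^*=\beta_0$ holds exactly when

$$
\sum_{(t,x)\in\Pi}\frac{z-e(t,\beta_0)}{H(t,g)}=0 .
$$

Condition on the number of points, their times and strata, and all but one of their marker values. The equation then holds for just one value of the remaining marker, whose conditional law is absolutely continuous with respect to that of $Z$. If $Z$ has no atoms, this event has probability zero, and $P(\beta^*\ne\beta_0)=1-e^{-\mu}$.

For general $Z$, consider the event that $\Pi$ has exactly one point. Given its time $t$, its marker has a law equivalent to that of $Z$, which is nondegenerate. So the marker differs from $e(t,\beta_0)$ with positive probability, and $P(\beta^*\ne\beta_0)>0$. ∎

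### C Lower Bound for Other Weights

We prove Theorem 3 by choosing one least favorable direction, a device familiar from minimax linear estimation (Donoho, 1994). Put $b_j=b_N(T_j,M_j)$. Conditional independence gives

$$
n^2\operatorname{MSE}(w)=\Big\{\sum_j\delta_j(w_j-1)b_j\Big\}^2+\sum_j\delta_j(w_j-1)^2(1-b_j^2).
\tag{C.1}
$$

With (A.1), this proves the claim for the case weight $1/\pi$ stated after Theorem 3.

For $w\in\mathcal W_\alpha$, write $v_j=w_j-1$ on $\mathcal E$, and set

$$
\Delta=(\alpha-1)\sum_{\rm cases}b_j-\sum_{\mathcal U\setminus\mathcal E}b_j,\qquad R=\sum_{\mathcal E}\frac{b_j^2}{1-b_j^2}.
$$

Neither quantity depends on the weights of the event controls. By (C.1) and the Cauchy–Schwarz inequality,

$$
n^2\operatorname{MSE}(w)\ge\Big(\Delta+\sum_{\mathcal E}v_jb_j\Big)^2+\sum_{\mathcal E}v_j^2(1-b_j^2)\ge\frac{\Delta^2}{1+R}.
\tag{C.2}
$$

**Part (a).** By (B.2), $|\mathcal E|=O_p(1)$, so $R=|\mathcal E|/3=O_p(1)$. Also $\Delta/n\to(\alpha\pi-1)\,\nu1/2\ne0$ in probability. The claim follows from (C.2).

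**Part (b).** With $t_N$ as in (B.3), take

$$
b_N(t,g)=\frac{c_NI(t\ge t_N)}{H_N(t,g)},\qquad c_N=\kappa^{-1/2}(\log\kappa)^{-3/8}.
$$

Then $0\le b_N\le L(\log\kappa)^{-1/8}\to0$, so $b_N$ is a valid mean for large $N$.

By Lemma 1, the sum $\sum_{\mathcal E}b_j$ has conditional mean $O_p(n\epsilon c_N)$. It is therefore $o_p(nc_N\log\kappa)$. Applying Lemma 2 to the cases and to $\mathcal U$ gives

$$
\Delta=\tfrac12nc_N(\log\kappa)\{\alpha\pi-1+o_p(1)\}.
$$

Lemma 1 also gives $p_j\le\{1+o_p(1)\}m\pi\epsilon H_j$ uniformly on $\mathcal U'$. By Lemma 2, the conditional mean of $\sum_{\mathcal E}b_j^2$ is then at most $\{1+o_p(1)\}G_N$, where

$$
G_N=\tfrac12m\pi(1-\pi)\kappa c_N^2\log\kappa=\tfrac12m\pi(1-\pi)(\log\kappa)^{1/4}\to\infty .
$$

The covariances are nonpositive, so the conditional variance of this sum is at most its conditional mean. Hence $1+R\le\{1+o_p(1)\}G_N$. Substituting the two estimates into (C.2) gives the stated lower bound.

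It remains to evaluate (C.1) at $w=\breve w$. Theorem 1(c), with $f_N=b_N$ and $f=0$, together with (A.1), shows that the first term is $o_p(n^2\sigma^2)$. For the second term, we have $\sup b_N\to0$ and $\sum_j\delta_j(2\breve w_j+1)=O_p(n)=o_p(n^2\sigma^2)$. The statement on squared weights in Theorem 1(c), with $f_N=1$, shows that this term is $n^2\sigma^2\{\rho+o_p(1)\}$. ∎
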